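# A LOW-DEGREE BARRIER TO DIMENSION-FREE STABILITY IN REAL AND QUATERNION ROBUST PCA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stable principal component pursuit estimates an incoherent low-rank $n\times n$ matrix from randomly placed gross errors and arbitrary noise of size $\delta$, with an error bound that grows with $n$. We show that, in the low-degree model of computation, changing the estimator cannot remove this growth. For every fixed corruption rate in $(0,1/2)$, we construct random real and pure quaternion instances that satisfy the usual hypotheses, joint incoherence included. Exhaustive search has root-mean-square error at most $\delta$ on them. Every estimator of coordinate degree at most $n^c$ has root-mean-square error at least $(1-o(1))n^c\delta$, where $c>0$ is a small constant. The noise and the error values depend on the low-rank matrix, as the hypotheses permit. The barrier appears once the rank times the standard coherence may be $n^{1/2+\varepsilon}$. Below a small multiple of $\sqrt n$, a semidefinite program has error $O(\delta)$.

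**Key words:** *principal component pursuit, quaternion matrix, stability, low-degree estimator, spherical harmonics*

**Mathematics Subject Classification:** *15A83, 15B33, 68Q17, 90C25*

## 1 Introduction

Robust principal component analysis (PCA) separates a low-rank matrix from sparse gross errors. Candès et al. [4] proved that principal component pursuit (PCP) does this exactly when the errors have random support and the rank $r$ and coherence $\mu$ satisfy $\mu r\lesssim n/\log^2n$. Zhou et al. [21] added arbitrary noise of Frobenius norm $\delta$ and obtained the error bound $Cn\delta$. Color images are naturally stored as pure quaternion matrices. In that setting, Jia et al. [10] studied exact recovery, and Li and Zhang [15] gave the bound $Cn\delta$.

Zhou et al. asked whether the dependence on $n$ can be removed. Wong and Lee [20] obtained a factor of order $\sqrt n$. Chen et al. [6] obtained nearly optimal errors for independent random noise, random error signs and well-conditioned matrices of bounded rank. For matrix completion, Krahmer and Stöger [13] showed that nuclear norm minimization can be badly conditioned, while Kelner et al. [11] replaced the dimension factor by about $r^{3/2}$ using another algorithm. This suggests asking whether *some* efficient estimator has error $O(\delta)$ under the hypotheses of [15, 21].

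The closest lower bound is due to Chen [5]. Assuming that planted clique is hard, he showed that even noiseless recovery is intractable if the joint incoherence condition is dropped. His instances lie outside the hypotheses of [15, 21]. We know of no earlier computational lower bound inside these hypotheses, where the noiseless problem is easy.

We prove such a bound. We construct instances on which the noise is polynomially smaller than the low-rank matrix and exhaustive search succeeds. Yet no estimator of coordinate degree $n^c$ has nonvanishing correlation with the truth. Thus joint incoherence, which makes exact recovery tractable, does not suffice for dimension-free stability in this model. Low-degree lower bounds are a standard form of evidence for average-case hardness [8, 14, 17]. They are not lower bounds for all polynomial-time algorithms, and their predictions have known exceptions [3, 9].

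The construction rests on a gap between $L^2$ and $L^1$. Under a Gaussian weight, a polynomial of degree $m$ can put its $L^2$ mass about $2\sqrt m$ standard deviations from the origin. Putting $L^1$ mass there requires degree about $2m$. Our low-rank matrix applies such a polynomial to the inner products of random unit vectors. The noise erases its small entries, and the gross errors cancel the spherical harmonics of its large entries up to degree $1.9m$.

The localization of weighted polynomials goes back to Mhaskar and Saff [16], and the use of outliers to match moments to Diakonikolas et al. [7]. We adapt the cumulant method of Schramm and Wein [17]. Related subgraph moments of random geometric graphs are studied in [2].

Section 2 collects the tools. Section 3 states the main theorem, constructs the instances and gives the proofs. Section 4 concludes.

## 2 Preliminaries

We write $\mathbb Q$ for the quaternion algebra and $A^*$ for the conjugate transpose. We put $\langle A,B\rangle=\mathrm{Re}\,\mathrm{Tr}(A^*B)$. The Frobenius norm, the spectral norm and the largest modulus of an entry are $\|A\|_F$, $\|A\|$ and $\|A\|_\infty$. We use the Hoeffding, Chernoff and bounded differences inequalities [19], and the matrix Chernoff and Hoeffding inequalities [18].

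A function of a matrix has *coordinate degree at most $D$* if it is a sum of functions, each depending on at most $D$ entries [8, 14]. This includes all polynomials of degree $D$ in arbitrary entrywise transformations of the data.

Let $w$ be uniform on the unit sphere of $\mathbb R^d$. For a unit vector $u$, the variable $u\cdot w$ has density $\omega(t)\propto(1-t^2)^{(d-3)/2}$. Norms of functions on $[-1,1]$ refer to $\omega$. Let $G_k$ be the orthogonal polynomial of degree $k$ for $\omega$ with $G_k(1)=1$. Let $d_k$ be the dimension of the space of spherical harmonics of degree $k$.

**Proposition 2.1** (see [1, 19])**.** *The following statements hold.*

1. *$\Pr(|u\cdot w|\ge t)\le2e^{-dt^2/2}$. If $p\le d-2$ unit vectors $u_i$ have invertible Gram matrix $T$, then $(u_i\cdot w)_{i\le p}$ has density*
$$c_{d,p}(\det T)^{-1/2}(1-x^{\mathsf T}T^{-1}x)_+^{(d-p-2)/2},$$
*where $c_{d,p}\sim(d/2\pi)^{p/2}$ for fixed $p$.*

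2. *$\binom{d+k-2}{k}\le d_k\le\binom{d+k}{k}$. The polynomials $Y_k=\sqrt{d_k}\,G_k$ are orthonormal, and*
$$tY_k=a_kY_{k+1}+a_{k-1}Y_{k-1},\qquad a_k=\sqrt{\frac{(k+1)(k+d-2)}{(2k+d)(2k+d-2)}}.$$

3. *An orthonormal basis $(\varphi_{kl})_l$ of the harmonics of degree $k$ satisfies $\sum_l\varphi_{kl}(u)\varphi_{kl}(v)=d_kG_k(u\cdot v)$. A kernel $\Theta(u\cdot v)$ acts on these harmonics by the scalar $\int\Theta G_k\omega$.*

4. *$|G_k(t)|\le\mathbb E(t^2+(1-t^2)z^2)^{k/2}$, where $z$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.*

The joint cumulant of random variables $x_0,\dots,x_k$ is
$$\mathrm{cum}(x_0,\dots,x_k)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}\mathbb E\prod_{l\in S}x_l,\tag{2.1}$$
where $\pi$ runs over the partitions of $\{0,\dots,k\}$. The absolute values of the coefficients sum to at most $(k+1)^k$. For $k\ge1$, adding constants to the variables does not change the cumulant. It vanishes if the variables split into two nonempty independent groups.

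The next proposition is a finite-alphabet form of the method of [17].

**Proposition 2.2.** *Suppose that, given a random element $\xi$, finitely many variables $M_l$ are independent with values in a finite set $\mathcal A\cup\{0\}$, where $0\notin\mathcal A$. Assume that $p_{l,s}=\Pr(M_l=s\mid\xi)\ge p_*>0$ for all these values. Let $x$ be a bounded real function of $\xi$. For an index set $H$, put*
$$\kappa(H)=\max_{(s_l)\in\mathcal A^H}\big|\mathrm{cum}\big(x,(p_{l,s_l})_{l\in H}\big)\big|.$$
*Then every real function $F(M)$ of coordinate degree at most $D$ satisfies*
$$(\mathbb E\,xF)^2\le\mathbb EF^2\sum_{|H|\le D}\big(2|\mathcal A|^2/p_*\big)^{|H|}\kappa(H)^2.$$

*Proof.* Put $\psi_{l,s}=1_{\{M_l=s\}}/p_{l,s}-1_{\{M_l=0\}}/p_{l,0}$. Let $a,b$ run over assignments of symbols of $\mathcal A$ to at most $D$ indices. Write $1_a$, $p^a$ and $\psi^a$ for the products of $1_{\{M_l=s\}}$, $p_{l,s}$ and $\psi_{l,s}$ over $(l,s)\in a$. Then $\mathbb E[1_a\psi^b\mid\xi]$ equals $p^{a\setminus b}$ if $b\subseteq a$, and is zero otherwise.

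Let $\kappa_b=\mathrm{cum}(x,(p_{l,s})_{(l,s)\in b})$ and $W=\sum_b\kappa_b\psi^b$. The moment-cumulant recursion gives
$$\mathbb E\,1_aW=\sum_{b\subseteq a}\kappa_b\,\mathbb Ep^{a\setminus b}=\mathbb E\,xp^a=\mathbb E\,x1_a.$$
Since $F$ is a linear combination of the $1_a$, we have $\mathbb E\,xF=\mathbb E\,WF$. Terms of $W$ with different index sets are orthogonal. Each index set $H$ carries $|\mathcal A|^{|H|}$ terms, and $\mathbb E(\psi^b)^2\le(2/p_*)^{|b|}$. The Cauchy–Schwarz inequality finishes the proof. □

## 3 Main Model and Result

### 3.1 Stable recovery and its computational limit

We observe
$$M=L_0+S_0+Z_0\in\mathbb Q^{n\times n},\tag{3.1}$$
where $L_0$ has rank $r$ and compact singular value decomposition $U\Sigma V^*$, the matrix $S_0$ holds the gross errors, and $Z_0$ is noise. The incoherence conditions, with $\mu_0\le\mu$, are
$$\max_i\|U^*e_i\|^2\le\frac{\mu_0r}{n},\qquad\max_i\|V^*e_i\|^2\le\frac{\mu_0r}{n},\qquad\|UV^*\|_\infty\le\frac{\sqrt{\mu r}}{n}.\tag{3.2}$$
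The first two are called standard incoherence and the third joint incoherence. The hypotheses of [15, 21], with the Bernoulli support model used in [15], are as follows.

**Assumption 3.1.** The matrix $L_0$ satisfies (3.2), and $\mu r\log^2n/n$ is at most a small constant.

**Assumption 3.2.** The support $\Omega$ of $S_0$ is independent of $L_0$ and contains each position independently with probability $\rho$.

The noise is only required to satisfy $\|Z_0\|_F\le\delta$. Our main result is the following.

**Theorem 3.1.** *Fix $\rho\in(0,1/2)$, $\alpha\in(0,1)$ and $\varepsilon>0$. There is $c>0$ such that, for all large $n$, there are a number $\delta>0$ and random real $n\times n$ matrices $L_0,S_0,Z_0$ with the following properties.*

1. *$L_0$ always has rank $r\le n^{\alpha+\varepsilon}$ and norm $\|L_0\|_F=n^c\delta$, and satisfies (3.2) with*
$$\mu_0r\le n^{(1+\alpha)/2},\qquad\mu r\le n^{1-c}.$$
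*In particular, Assumption 3.1 holds. If $\alpha\ge0.995$, then also $\mu\le n^\varepsilon$.*

2. *Assumption 3.2 holds and $\mathbb E\|Z_0\|_F^2\le n^{-c}\delta^2$. In particular, $\|Z_0\|_F\le\delta$ with probability at least $1-n^{-c}$.*

3. *Some estimator $\hat L(M)$ satisfies $\mathbb E\|\hat L-L_0\|_F^2\le\delta^2$.*

4. *Every estimator $F(M)$ of coordinate degree at most $n^c$ satisfies*
$$\mathbb E\langle F,L_0\rangle\le n^{-c}\|L_0\|_F\big(\mathbb E\|F\|_F^2\big)^{1/2}\quad\text{and}\quad\mathbb E\|F-L_0\|_F^2\ge(n^{2c}-1)\delta^2.\tag{3.3}$$

*The same statements hold for pure quaternion matrices and quaternion-valued estimators.*

The estimator $F$ may depend on the whole distribution of the instance. Taking $\alpha$ small gives instances with $\mu_0r$ only slightly above $\sqrt n$. The following complement shows that the dimension factor can be removed below that level.

**Proposition 3.2.** *For each $\rho\in(0,1/2)$ there is $c_\rho>0$ with the following property for large $n$. Let $L_0\in\mathbb Q^{n\times n}$ satisfy standard incoherence with $\mu_0r\le c_\rho\sqrt n$, and let Assumption 3.2 hold. With probability at least $1-n^{-10}$, for all error values and all $\|Z_0\|_F\le\delta$, a semidefinite program of polynomial size, built from $M$, $\rho$ and $\delta$, gives $\hat L$ with*
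$$\|\hat L-L_0\|_F^2\le\frac{8\delta^2}{1-2\rho}.$$

We prove Theorem 3.1 in Sections 3.2–3.4 and Proposition 3.2 in Section 3.5.

### 3.2 Polynomial kernels on the sphere

Put $\sigma=\min\{10^{-3},\varepsilon/5,(1-\alpha)/10\}$. Throughout, $K$ is a sufficiently large integer depending on $\alpha$ and $\sigma$, and $n$ is sufficiently large in terms of all fixed parameters. Let $m$ be the largest multiple of $100$ with $K^m\le n^\alpha$, and set
$$d=Km,\quad N=K^m,\quad k_0=1.9m,\quad\gamma=K^{-1/2+\sigma},\quad\Delta=\lceil K^\sigma\rceil.$$

We call a quantity *polynomially small* if it is at most $n^{-c'}$ for some constant $c'>0$. Note that $N\asymp n^\alpha$ and $\log n\sim(m\log K)/\alpha$. So for any absolute constant $C>0$, the number $e^{-m/C}$ is polynomially small. Taking $K$ large also makes $e^{Cm}$ an arbitrarily small power of $N$ and gives $e^{-mK^\sigma/C}\le n^{-100}$.

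Define
$$I_0=\{t:Kt^2\le3.85\},\qquad I_1=\{t:3.9\le Kt^2\le9\},\qquad\eta=e^{-c_1m},$$
where $c_1\in(0,1/2)$ is an absolute constant small enough for the next two lemmas. By Proposition 2.1, $\int_{I_1}\omega\le2e^{-1.95m}\le\eta^2$.

In Proposition 2.1(4), the base is at most $1$ and $\mathbb Ez^{2m}\le(2m/(d-1))^m\le(3\gamma^2)^m$. Hence
$$|G_k(t)|\le(2\gamma)^{\min\{k,k_0\}}\qquad(|t|\le\gamma).\tag{3.4}$$

First we place the energy of a polynomial of degree $m$ on $I_1$.

**Lemma 3.3.** *There is $f=\sum_{k\in\mathcal K}b_kY_k$, with $b_k>0$ and $\max\mathcal K=m$, such that*
$$\|f\|_2=1,\qquad\|f1_{I_1^c}\|_2\le\eta,\qquad\|f\|_1\le2\eta.$$

*Proof.* Let $j=m/100$, $f_0=t^jY_{m-j}$ and $f=f_0/\|f_0\|_2$. Put $a=\min_{m-2j\le k<m}a_k$, so that $Ka^2\ge0.98-O(1/K)$. By the recurrence, $f_0$ is a combination of $Y_{m-2l}$, $0\le l\le j$, with coefficients at least $\binom jla^j$. Therefore
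$$\|f_0\|_2^2\ge\binom{2j}{j}a^{2j}\ge(3.91/K)^j.$$
The integral of $f_0^2\omega$ over $\{Kt^2<3.9\}$ is at most $(3.9/K)^j$.

Also $a_k^2\le2/K$ for $k<2m$, so $\|t^mf\|_2^2\le(8/K)^m$. Thus the integral of $f^2\omega$ over $\{Kt^2>9\}$ is at most $(8/9)^m$. Together these bounds give the second claim. The third follows from Cauchy–Schwarz on $I_1$ and on its complement. □

Next we show that a small correction on $I_0$ hides any subset of $I_1$ from all polynomials of degree $1.9m$.

**Lemma 3.4.** *For every Borel set $E\subseteq I_1$ there is a real function $\Theta_E$ that equals $1_E$ outside $I_0$, satisfies $|\Theta_E|\le\eta$ on $I_0$, and is orthogonal to all polynomials of degree at most $k_0$.*

*Proof.* Let $t_0=\sqrt{3.85/K}$ and $b=dt_0^2/4$, so that $2b-k_0=0.025m$. For a real polynomial $P$ of degree at most $k_0$, the function
$$g(z)=P\big(t_0(z+z^{-1})/2\big)\,z^{k_0}e^{-b(1+z^2)}(1-z^2)$$
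is entire. At $z=e^{i\vartheta}$, with $y=t_0\cos\vartheta$, it equals $P(y)$ times a factor of modulus $2|\sin\vartheta|e^{-dy^2/2}$.

Write $x\in I_1$ as $\pm t_0\cosh s$. Here $s\ge s_0$ for an absolute constant $s_0>0$. Apply the Poisson formula to $g$ at $\pm e^{-s}$, take real parts, and change the variable to $y$. This gives a real kernel $J$, independent of $P$, with
$$P(x)=\int_{I_0}J(x,y)P(y)\,dy,\qquad|J(x,y)|\le\frac C{t_0}e^{k_0s+b(1+e^{-2s})}e^{-dy^2/2}.$$

We have $dx^2/2=b(1+\cosh2s)$. On $\{Kt^2\le9\}$ we also have $\omega(t)=\omega(0)e^{-dt^2/2+O(1+m/K)}$. Consequently,
$$|J(x,y)|\frac{\omega(x)}{\omega(y)}\le\frac C{t_0}e^{k_0s-b\sinh2s+O(1+m/K)}\le\frac C{t_0}e^{-0.025s_0m+O(1+m/K)}.$$
The length of $I_1$ is $O(t_0)$. So the function defined on $I_0$ by
$$\Theta_E(y)=-\frac1{\omega(y)}\int_EJ(x,y)\omega(x)\,dx,$$
and by $1_E$ elsewhere, has all the required properties. □

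Note that $|\Theta_E|\le1$, that $\|\Theta_E\|_1\le2\eta$, and that $\Theta_E$ vanishes for $|t|>3K^{-1/2}$. Put $\Gamma=N^{-0.94}$.

**Lemma 3.5.** *Let $\Theta_1,\Theta_2,\dots$ be functions from Lemma 3.4. Let $u_1,\dots,u_p$, $1\le p\le\Delta$, be unit vectors with $|u_i\cdot u_j|\le\gamma$ for $i\ne j$. Let $w,w'$ be independent uniform unit vectors.*

1. *$|\mathbb E\prod_{i\le p}\Theta_i(u_i\cdot w)|$ is at most $\Gamma/2$ if $p=2$, and at most $\Gamma^{3/2}/2$ otherwise.*
2. *If $p=\Delta$, then $\mathbb E\prod_{i\le p}|\Theta_i(u_i\cdot w)|\le\Gamma^{3/2}/2$, and $\Pr(u_i\cdot w\in I_1\text{ for all }i)\le e^{-\Delta m}$.*
3. *If $p=2$, then $|\mathbb E\,\Theta_1(u_1\cdot w)\Theta_2(w\cdot w')\Theta_3(w'\cdot u_2)|\le\Gamma^2/2$.*

*Proof.* Let $R(x)$ be the density in Proposition 2.1(1) divided by $\prod_i\omega(x_i)$. It extends analytically to the complex polydisc of radius $\tau=K^{-1/4-2\sigma}$. Since $\|T^{-1}-I\|\le2p\gamma$, expanding the logarithms on this polydisc gives
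$$|\log R|\le O\big(dp^2(\gamma\tau^2+\tau^4)\big)+O_K(1)=O(mK^{-\sigma})+O_K(1)\le m.$$
The two quantities in (2) are therefore at most $e^m(2\eta)^\Delta$ and $e^m(2e^{-1.95m})^\Delta$. This proves (2).

In (1), the expectation is zero for $p=1$. For $p\ge2$, expand $R$ in its Taylor series. By Cauchy's estimate, a coefficient of total degree $l$ is at most $e^m\tau^{-l}$. By Lemma 3.4, only monomials whose exponents all exceed $k_0$ contribute. The expectation thus has modulus at most
$$e^m\Big(\sum_{k>k_0}(3K^{-1/2}/\tau)^k\Big)^p\le e^m\big(3K^{-1/4+2\sigma}\big)^{1.9mp}\le\tfrac12N^{-0.47p}.$$

For (3), put $\lambda_{ik}=\int\Theta_iG_k\omega$. These numbers vanish for $k\le k_0$, and $\sum_kd_k\lambda_{ik}^2\le1$. By Proposition 2.1(3), the expectation equals $\sum_k\lambda_{1k}\lambda_{2k}\lambda_{3k}d_kG_k(u_1\cdot u_2)$. For $k>k_0$ we have $d_k\ge(d/k_0)^{k_0}$. Using (3.4), the modulus of the sum is at most
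$$\sup_{k>k_0}d_k^{-1/2}|G_k(u_1\cdot u_2)|\le(3K^{-1+\sigma})^{1.9m}\le\Gamma^2/2.\qquad\square$$

### 3.3 Construction of the instances

Put
$$h=\lfloor n/2\rfloor,\qquad q=\min\{h,\sqrt n\,N^{0.503}\},\qquad\theta=q/h.$$
Declare each of the first $h$ rows and the first $h$ columns *active*, independently with probability $\theta$. Give the active rows and columns independent uniform unit vectors $u_i,v_j\in\mathbb R^d$ as *labels*. Let $X_{ij}=f(u_i\cdot v_j)$ if row $i$ and column $j$ are both active, and $X_{ij}=0$ otherwise.

**Lemma 3.6.** *There is a random matrix $L_0$, with nonrandom singular values and $q\le\|L_0\|_F\le2q$, which always satisfies the rank and coherence bounds of Theorem 3.1(1), and for which $q^{-2}\,\mathbb E\|L_0-X\|_F^2$ is polynomially small.*

*Proof.* Let $\varphi(u)\in\mathbb R^r$ list the harmonics $\varphi_{kl}(u)$ with $k\in\mathcal K$. Then $\|\varphi(u)\|^2=r$, $\mathbb E\varphi\varphi^*=I$, $|f|\le\sqrt r$, and
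$$f(u\cdot v)=\varphi(u)^*\Lambda\varphi(v),$$
where $\Lambda$ is positive diagonal and $\|\Lambda\|_F=1$. Since $d_m\ge K^m$ and $d_k\le(2d)^k/k!$ for $k\le m$,
$$N\le r\le(2eK)^m\le N^{1+\sigma}.$$
In particular, $r/q$ is polynomially small. By (3.4), for $|u\cdot v|\le\gamma$,
$$|\varphi(u)^*\varphi(v)|\le\sum_{k\le m}\frac{(4\gamma d)^k}{k!}\le(4e\gamma K)^m\le N^{1/2+2\sigma}.\tag{3.5}$$

Let $\Phi_1,\Phi_2\in\mathbb R^{h\times r}$ have rows $\varphi(u_i)^*$ and $\varphi(v_j)^*$ at active indices, and zero rows elsewhere. Put $\chi=10\sqrt{r\log n/q}$ and $q'=(1+\chi)q$. By the matrix Chernoff inequality and Proposition 2.1, with probability at least $1-n^{-10}$ we have $\|\Phi_l^*\Phi_l/q-I\|\le\chi$ for $l=1,2$, and $|u_i\cdot v_j|\le\gamma$ for all active pairs.

On this event let $R_l=(I-\Phi_l^*\Phi_l/q')^{1/2}$, so that $\|R_l\|^2\le2\chi$. Take independent uniformly distributed $(n-h)\times r$ matrices $O_1,O_2$ with orthonormal columns, and set
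$$U=\begin{pmatrix}\Phi_1/\sqrt{q'}\\O_1R_1\end{pmatrix},\qquad V=\begin{pmatrix}\Phi_2/\sqrt{q'}\\O_2R_2\end{pmatrix},\qquad L_0=q'U\Lambda V^*.$$
This is a singular value decomposition. The upper left block of $L_0$ agrees with that of $X$, and $\|L_0-X\|_F\le3\sqrt{2\chi}\,q'$.

For fixed $y$, we have $\|O_ly\|_\infty\le10\|y\|\sqrt{\log n/n}$ except with probability $2n^{-24}$. Apply this to the columns of $R_1$ and $R_2$, and then to the vectors $R_1V^*e_j$ and $R_2U^*e_i$. It follows that all rows of $U$ and $V$ have squared norm at most $100r\log n/q$. It also follows that the entries of $UV^*$ outside the upper left block have modulus at most $100\sqrt r\log n/q$.

Together with (3.5), this gives (3.2) with
$$\mu_0r=\frac{nN^{1+2\sigma}}q\le n^{(1+\alpha)/2},\qquad\mu r=\frac{n^2N^{1+4\sigma}}{q^2}\le\max\{nN^{-0.002},5N^{1+4\sigma}\}.$$
So $\mu r/n$ is polynomially small. If $\alpha\ge0.995$, then $q=h$ and $\mu\le5N^{4\sigma}\le n^\varepsilon$.

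The events used above fail with total probability at most $n^{-9}$. In that case, let $L_0$ be one fixed matrix produced by a successful outcome. This adds $o(1)$ to $\mathbb E\|L_0-X\|_F^2$. □

We now define the observations. Put
$$\zeta=\eta^{1/(2\Delta)},\qquad D=\lfloor\zeta^{-1/10}\rfloor.$$
Both $\zeta$ and $1/D$ are polynomially small. On $I_1\cap\{|f|\ge1/D\}$, obtain $\bar f$ from $f$ by rounding its modulus down to an integer power of $1+1/D$. Elsewhere put $\bar f=0$. Define $B$ from $\bar f$ as $X$ was defined from $f$. Then
$$\mathbb E\|B-X\|_F^2\le(\eta^2+2D^{-2})q^2.\tag{3.6}$$

The function $\bar f$ has $O(D\log n)$ values. Let $\mathcal A$ be a set of $D^2$ nonzero numbers containing its nonzero values. For $s\in\mathcal A$, let $E_s=\{\bar f=s\}$ and $\Theta_s=\Theta_{E_s}$.

Given the labels, draw a replacement value independently for every position $(i,j)$. It equals $s\in\mathcal A$ with probability
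$$\frac1{2D^2}+\frac{1-\rho}\rho\,(\Theta_s-1_{E_s})(u_i\cdot v_j)\,1_{\{i,j\text{ active}\}},$$
and equals $0$ otherwise. Since $D^2\eta\to0$, each displayed probability lies in $[1/(4D^2),3/(4D^2)]$.

Draw $\Omega$ from the Bernoulli model, independently of everything else. Let $M$ equal $B$ outside $\Omega$, and equal the replacement values on $\Omega$. Given the active sets and the labels, the entries of $M$ are independent, and $M_{ij}=s\in\mathcal A$ with probability
$$p_{ij,s}=\frac\rho{2D^2}+(1-\rho)\,\Theta_s(u_i\cdot v_j)\,1_{\{i,j\text{ active}\}}.\tag{3.7}$$
Every value, including $0$, has conditional probability at least $p_*=\rho/(4D^2)$.

Finally, let $S_0=M-B$, except that any zero entries on $\Omega$ are changed to $1/n$. Let $Z_0=M-L_0-S_0$. Then $S_0$ has support exactly $\Omega$, and
$$\|Z_0\|_F\le\|B-L_0\|_F+1.\tag{3.8}$$

The signs of the errors are determined before $\Omega$ is drawn. So for small $\rho$, PCP recovers $L_0$ exactly from the noiseless matrix $L_0+S_0$ with high probability [4, Theorem 1.1].

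### 3.4 Main result

We need to exclude nearly parallel labels while keeping the labels independent. To do so, we draw them in two stages. Regard the first $h$ rows and columns as the vertices of a bipartite graph. First give each vertex a *list* of $n^4$ independent uniform unit vectors. Then choose its label uniformly from its list. This does not change the distribution of the instance, and the labels remain independent given the lists.

**Lemma 3.7.** *With probability at least $1-n^{-10}$, the lists have the following properties.*

1. *Any two listed points have inner product at most $\gamma$ in modulus.*
2. *The three expectation bounds of Lemma 3.5 hold without the factors $1/2$ when $w,w'$ are drawn from two lists, the $u_i$ are distinct points of other lists, and the functions are among the $\Theta_s$. Also $\mathbb E|f(w\cdot w')|\le3\eta$ for any two lists.*
3. *Join a listed row point to a listed column point when their inner product lies in $I_1$. This graph has no subgraph with at most $2D$ vertices and minimum degree at least $\Delta$.*

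*Proof.* There are at most $n^5$ points, so (1) follows from Proposition 2.1.

For (2), condition on points $u_i$ with pairwise inner products at most $\gamma$ in modulus. By the bounded differences inequality, a list average differs from its mean by more than $\Gamma^2/2$ with probability at most $2\exp(-n^4\Gamma^4/16)$. Here $n^4\Gamma^4\ge n^{0.24}$, and there are only polynomially many averages. The average of $|f|$ is handled in the same way, using $|f|\le\sqrt r$ and deviation $\eta$.

For (3), consider a subgraph with sides of sizes $a\le b\le2D$. There are at most $n^{10b}$ choices of its points. There are at most $(2D)^{\Delta b}$ choices of $\Delta$ neighbors for each point on the larger side. Condition on a smaller side that satisfies (1). By Lemma 3.5(2), the chosen edges are all present with probability at most $e^{-\Delta mb}$. Since $2D\le e^{m/2}$ and $e^{-\Delta m/2}\le n^{-100}$, a union bound completes the proof. □

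Call such lists *good*. The next estimate is the key step.

**Lemma 3.8.** *Fix good lists. Let $H$ be a connected bipartite graph on rows and columns with $|H|\le D$ edges, each carrying a function $\Theta_s$. Fix the labels of $b\in\{1,2\}$ of its vertices to be points of their lists. Draw the labels of the other $k$ vertices from their lists. Then*
$$\Big|\mathbb E\prod_{(i,j)\in H}\Theta_{s_{ij}}(u_i\cdot v_j)\Big|\le N^{-0.505k}\,\zeta^{|H|}\,\eta^{-(b-1)/2}.$$

*Proof.* Denote the left side by $t(H)$. Among the $k$ free vertices, let $k_2$ have degree two, and put $k'=k-k_2$. We give three bounds.

First, condition on all column labels and average over the free rows. By Lemma 3.7(2), a row of degree two contributes at most $\Gamma$, and any other row at most $\Gamma^{3/2}$. For degrees above $\Delta$, we take absolute values and keep only $\Delta$ factors. Doing the same for the columns and taking the geometric mean gives
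$$t(H)\le\Gamma^{k_2/2+3k'/4}.\tag{3.9}$$

Second, the free vertices of degree two induce disjoint paths, because $H$ is connected and has a fixed vertex. Omit every third vertex along each path. At least $2k_2/3$ vertices remain, in mutually nonadjacent singletons and pairs. Condition on all other labels. A singleton contributes at most $\Gamma$. A pair contributes at most $\Gamma^2$, since its two outer neighbors lie on opposite sides and are therefore distinct. Thus
$$t(H)\le\Gamma^{2k_2/3}.\tag{3.10}$$
The geometric mean of (3.9) and (3.10), with weights $8/11$ and $3/11$, gives
$$t(H)\le\Gamma^{6k/11}\le N^{-0.51k}.\tag{3.11}$$

Third, fix any labels. By Lemma 3.7(3), repeatedly deleting a vertex of smallest degree shows that at most $\Delta(k+b-1)$ edges have inner product in $I_1$. On every other edge, $|\Theta_s|\le\eta$. Hence
$$t(H)\le\eta^{|H|-\Delta(k+b-1)}.\tag{3.12}$$
Combine (3.11) and (3.12) with weights $1-1/(2\Delta)$ and $1/(2\Delta)$. The claim follows because $N^{-0.51(1-1/(2\Delta))}\eta^{-1/2}\le N^{-0.505}$ for large $K$. □

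**Theorem 3.9.** *Every real matrix-valued function $F(M)$ of coordinate degree at most $D$ satisfies*
$$|\mathbb E\langle F,X\rangle|\le7\sqrt\eta\,q\,\big(\mathbb E\|F\|_F^2\big)^{1/2}.$$

*Proof.* Fix $i,j\le h$ and condition on good lists. We apply Proposition 2.2 to $x=X_{ij}$ and the probabilities (3.7). Their constant terms do not affect the cumulants. By independence, $\kappa(H)=0$ unless $H\subseteq[h]^2$ and the graph $H\cup\{(i,j)\}$ is connected. Suppose this graph is connected and has $v$ vertices.

Consider one partition in (2.1). Each block not containing $x$ factors over the connected components of its edges. In each component, condition on one label and apply Lemma 3.8 with $b=1$.

In the block containing $x$, first condition on $u_i$ and $v_j$. Apply Lemma 3.8 to the components that meet row $i$ or column $j$, with those vertices fixed, and treat the other components as before. At most one component has $b=2$. Averaging $|f(u_i\cdot v_j)|$ then contributes at most $3\eta$.

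Each of the $v$ vertices occurs in some block, so the activity indicators contribute at most $\theta^v$. Each component with $k$ free vertices has a forest of $k$ edges joining them to its fixed vertices. These forests, together with $(i,j)$, connect all $v$ vertices. So the numbers of free vertices sum to at least $v-2$. Summing over partitions gives
$$\kappa(H)\le3\sqrt\eta\,\theta^vN^{-0.505(v-2)}(2D\zeta)^{|H|}.$$

There are at most $n^{v-2}(2D)^{2l}$ such sets $H$ with $l$ edges. Also $2|\mathcal A|^2/p_*=8D^6/\rho$. The sum in Proposition 2.2 is therefore at most
$$9\eta\theta^4\sum_{v\ge2}\big(n\theta^2N^{-1.01}\big)^{v-2}\sum_{l\ge0}\big(128D^{10}\zeta^2/\rho\big)^l\le36\eta\theta^4,$$
because $n\theta^2N^{-1.01}\le5N^{-0.004}$ and $D^{10}\zeta^2\le\zeta$.

When the lists are not good, use $|X_{ij}|\le\sqrt r$ and Cauchy–Schwarz. Averaging over the lists gives
$$|\mathbb EF_{ij}X_{ij}|\le(6\sqrt\eta\,\theta^2+n^{-4})(\mathbb EF_{ij}^2)^{1/2}.$$
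Sum over $i,j\le h$ and use $h\theta^2\le q$. □

We can now complete the proof of the main theorem.

*Proof of Theorem 3.1.* Put $\delta=n^{-c}\|L_0\|_F$, with $c>0$ sufficiently small. Lemma 3.6 gives (1). That lemma, (3.6) and (3.8) show that $q^{-2}\mathbb E\|Z_0\|_F^2$ is polynomially small, which gives (2).

For small $c$ we have $n^c\le D$. Theorem 3.9 and Cauchy–Schwarz applied to $L_0-X$ give the first inequality in (3.3). Expanding the square then gives
$$\mathbb E\|F-L_0\|_F^2\ge(1-n^{-2c})\|L_0\|_F^2=(n^{2c}-1)\delta^2.$$
This proves (4).

For (3), call a matrix a *candidate* if it is built like $B$, with at most $2q$ active rows and $2q$ active columns, and with labels in a fixed minimal $n^{-10}$-net of the sphere. There are $\exp(O(q\log^2n))$ candidates. The step function $\bar f$ has at most $n$ jumps, and $\omega\le\sqrt d$. So, except with probability $n^{-5}$, the active sets have the allowed sizes and no inner product is within $2n^{-10}$ of a jump. In that case $B$ is a candidate.

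Let $\hat L$ be a candidate that differs from $M$ in the fewest positions. Suppose that a candidate differs from $B$ in $l$ positions. It can be as close to $M$ as $B$ is only if at least half of these positions lie in $\Omega$. This has probability at most $\exp(-2(1/2-\rho)^2l)$.

By a union bound, $\hat L$ and $B$ differ in $O(q\log^2n)$ positions, except with probability $2n^{-5}$. Their entries are bounded by $\sqrt r$, so $\mathbb E\|\hat L-B\|_F^2=O(rq\log^2n)$. Since $r/q$ is polynomially small, (3) follows from Lemma 3.6 and (3.6).

For the quaternion statement, multiply $L_0$, $S_0$ and $Z_0$ by a fixed unit pure quaternion. This preserves singular values, supports and (3.2). Apply the real result to the component of $F$ along that quaternion. □

### 3.5 Stability below the square-root threshold

The proof of Proposition 3.2 follows the sum-of-squares approach to robust estimation [8, 12].

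*Proof of Proposition 3.2.* Put $\nu=c_\rho/\sqrt n$, $\rho'=(1+2\rho)/4$, $P_U=UU^*$ and $P_V=VV^*$. Consider real polynomials of degree at most four in the coordinates of $L,P,Q\in\mathbb Q^{n\times n}$. Let $\mathcal C$ be the convex cone generated by:

- squares of polynomials of degree at most two;
- squares of affine functions, multiplied by $\nu-\|e_i^*P\|^2$ or by $\nu-\|Qe_j\|^2$;
- polynomials of degree at most two, multiplied by a real coordinate of $PL-L$ or $LQ-L$.

This cone and its dual have semidefinite descriptions of polynomial size. Every member of $\mathcal C$ is nonnegative at $(L_0,P_U,P_V)$. Write $a\preceq b$ if $b-a\in\mathcal C$, and put $H=L-L_0$. We first show that, with the stated probability,
$$\sum_{(i,j)\in\Omega}|H_{ij}|^2\preceq\rho'\|H\|_F^2.\tag{3.13}$$

Let $g_{ij}=1_\Omega(i,j)-\rho$ and $\beta(X,Y)=\sum g_{ij}\mathrm{Re}(X_{ij}^*Y_{ij})$. With probability at least $1-n^{-10}$, we have $\|g\|\le C\sqrt n$ [19], and all the matrices $U^*\mathrm{diag}(g_{\cdot j})U$ and $V^*\mathrm{diag}(g_{i\cdot})V$ have norm at most $C\sqrt{\nu\log n}$. The latter is the matrix Hoeffding inequality applied to their real representations. For small $c_\rho$ and large $n$, these last norms and $\nu\|g\|$ are at most $\epsilon_1=(\rho'-\rho)/16$.

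Let $X,Y$ be affine in $L$, and let $P'\in\{P,P_U\}$ and $Q'\in\{Q,P_V\}$. The real part of a quaternion product is invariant under cyclic permutations, so
$$\mathrm{Re}\big((P'X)_{ij}^*(YQ')_{ij}\big)=\sum_{k,l}\mathrm{Re}\big(((P'_{ik})^*Y_{il})(Q'_{lj}X_{kj}^*)\big).$$
Here stars on entries denote scalar conjugates. The right side is a real inner product $a_i\cdot b_j$ of vectors of quadratic polynomials, with
$$\|a_i\|^2=\|e_i^*P'\|^2\|e_i^*Y\|^2,\qquad\|b_j\|^2=\|Q'e_j\|^2\|Xe_j\|^2.$$
Therefore
$$\pm2\beta(P'X,YQ')\preceq\|g\|\Big(\sum_i\|a_i\|^2+\sum_j\|b_j\|^2\Big)\preceq\epsilon_1\big(\|X\|_F^2+\|Y\|_F^2\big).\tag{3.14}$$

Split $H$ into $H_1=P_UH$, $H_2=(I-P_U)HP_V$ and $H_3=(I-P_U)L(I-P_V)$. The bounds on the diagonal compressions give $\beta(H_l,H_l)\preceq\epsilon_1\|H\|_F^2$ for $l=1,2$. Modulo $PL=L$ and $LQ=L$,
$$H_3=(P-P_U)H(I-P_V)=(I-P_U)H(Q-P_V).$$
Thus (3.14) bounds $\beta(H_1,H_2)$, $\beta(H_1,H_3)$, $\beta(H_3,H_2)$ and $\beta(H_3,H_3)$ by $1$, $2$, $2$ and $4$ times $\epsilon_1\|H\|_F^2$, respectively. Hence $\beta(H,H)\preceq16\epsilon_1\|H\|_F^2$, which is (3.13).

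The program seeks linear functionals $\ell,\ell_{ij}$ on the polynomials such that:

- $\ell(1)=1$, and all $\ell_{ij}$ and $\ell-\ell_{ij}$ are nonnegative on $\mathcal C$;
- $\sum_{i,j}(\ell-\ell_{ij})(|L_{ij}-M_{ij}|^2)\le\delta^2$;
- the polynomial $L'\mapsto\sum_{i,j}(\rho'\ell-\ell_{ij})(|L_{ij}-L'_{ij}|^2)$ lies in $\mathcal C$, with $L'$ in the role of $L$.

It is feasible by (3.13): take $\ell$ to be evaluation at $(L_0,P_U,P_V)$, and $\ell_{ij}=1_\Omega(i,j)\ell$.

For any feasible point, put $\hat L=\ell(L)$ and $A=\ell(\|H\|_F^2)$. Evaluating the last constraint at $(L_0,P_U,P_V)$ gives $\sum\ell_{ij}(|H_{ij}|^2)\le\rho'A$. By (3.13), $\sum_\Omega\ell(|H_{ij}|^2)\le\rho'A$. Outside $\Omega$ we have $|H_{ij}|^2\preceq2|L_{ij}-M_{ij}|^2+2|(Z_0)_{ij}|^2$, so
$$\sum_{(i,j)\notin\Omega}(\ell-\ell_{ij})(|H_{ij}|^2)\le4\delta^2.$$
Adding these bounds gives $A\le2\rho'A+4\delta^2$. Since $\ell$ is nonnegative on squares, $\|\hat L-L_0\|_F^2\le A\le8\delta^2/(1-2\rho)$. □

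## 4 Conclusion

Under the hypotheses of stable PCP, real or quaternion, estimators of coordinate degree $n^c$ can be forced to amplify the noise by a power of $n$. This happens on instances where exhaustive search is stable and where, for small corruption rates, PCP is exact without the noise. The obstruction appears once $\mu_0r$ may exceed $\sqrt n$ by any fixed power of $n$. Below a small multiple of $\sqrt n$, a semidefinite program removes the dimension factor.

Our exponent $c$ is small, and the best amplification attainable by efficient estimators remains to be determined. It is also open whether the lower bound extends to all polynomial-time algorithms under a standard assumption such as planted clique. Finally, the construction uses error values that depend on $L_0$, so it leaves open the case of errors with independent symmetric signs.
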